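# Minimax risks for sparse regressions: a short proof of the ultra-high dimensional elbow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear regression with Gaussian design, $n$ observations and a $k$-sparse parameter in $\mathbb R^p$. Verzelen proved that the minimax prediction risk, and the minimax separation distance under unknown variance, grow exponentially with $k\log(p/k)/n$. We give a short, self-contained proof of his lower and upper bounds, for the same adaptive procedures and with explicit constants. The lower bounds follow from one binomial generating function. The upper bounds follow from two moment inequalities for ratios of Gaussian norms. No bound on the spectrum of a random matrix is needed, and the high and ultra-high dimensional regimes are never separated.

## 1. Introduction

Sparsity makes regression possible when the covariates outnumber the observations, usually at a cost that is logarithmic in the number of covariates. Verzelen [10] showed that this cost rises abruptly when the dimension becomes too large. The purpose of this paper is to give a simple proof of that fact.

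### 1.1. Linear regression and statistical problems

The data $(\mathbf Y,\mathbf X)$ satisfy
$$\mathbf Y=\mathbf X\theta_0+\epsilon .$$
The $n$ rows of $\mathbf X$ are independent $\mathcal N(0,\Sigma)$ vectors of $\mathbb R^p$, and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $\mathbf X$. The parameter $\theta_0$ lies in the set $\Theta[k,p]$ of vectors with at most $k$ non-zero coordinates. We study two problems.

$(\mathbf P_1)$ **Testing** the hypothesis $\theta_0=0$ when $\sigma$ is unknown.

$(\mathbf P_2)$ **Prediction**, that is, estimation under the loss $\ell(\theta)=\|\sqrt\Sigma(\theta-\theta_0)\|^2/\sigma^2$.

### 1.2. Sparsity and ultra-high dimensionality

Set
$$\lambda_k=\frac kn\log\frac{ep}{k}.$$
The problem is called ultra-high dimensional when $\lambda_k$ is large. The main result of [10] is that, for $k\le p^{1/3}\wedge n/5$, the minimax rates of both problems have the form $C_1\lambda_k\exp(C_2\lambda_k)$, and that they are attained without knowing $k$, $\sigma$ or $\Sigma$. In [10] this is Theorem 4.3 for $(\mathbf P_1)$, and Proposition 5.1 together with Theorem 5.2 for $(\mathbf P_2)$. We prove all three statements.

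### 1.3. Our contribution and related work

1. **Lower bounds.** The starting point is the second moment method, with the variance of the response matched under the two hypotheses. This is due to Verzelen and Villers [11]. In [10], the resulting hypergeometric expectation is compared with a binomial one and then bounded separately in two regimes. The second regime needs a deviation inequality and a further split according to the overlap of two supports. Reeves, Xu and Zadik [8] study the same second moment, and obtain sharp asymptotic thresholds for binary vectors by a longer conditional argument.

   We apply the inequality $1-tx\ge(1-t)^x$ at the outset, after which the expectation has a closed form. This inequality already occurs in [10], but only for large overlaps. Our prior is the block prior familiar from sparse superposition codes [5]. For estimation alone, lower bounds of exponential type also follow from channel capacity arguments; see the account in [8, Section 1.2].

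2. **Upper bounds.** This is the main simplification. The proofs in [10] are deferred to a separate appendix, and the prediction bound rests on a deviation inequality for the smallest eigenvalue of a Wishart matrix, established for that purpose. We show instead that, for each set $m$ of covariates, the ratio
$$\Big(1+\frac{\ell(\widehat\theta_m)}2\Big)\frac{\|\epsilon\|^2}{\|\mathbf Y-\mathbf X\widehat\theta_m\|^2}$$
has a moment of order $n/30$ at most $2^{|m|}$, where $\widehat\theta_m$ is the least-squares estimator on $m$. Summing over $m$ gives the risk bound directly in expectation.

   The summation follows the scheme of Barron and Cover [2]. Kawakita and Takeuchi [6] adapt that scheme to random designs by means of quantization and typical sets. We avoid both by using the exact law of the least-squares error. This law goes back to Breiman and Freedman [3], and was used for model selection outside the ultra-high dimensional regime by Leeb [7] and Verzelen [9].

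Every ingredient borrowed from these works is reproved below.

### 1.4. Organization of the paper

Section 2 fixes the notation. The results are stated in Section 3 and discussed in Section 4. The lower bounds are proved in Section 5 and the upper bounds in Section 6. Section 7 contains the two moment inequalities.

## 2. Notations and preliminaries

The Euclidean norm is $\|\cdot\|$, and $\|U\|_{L^b}=(\mathbb E|U|^b)^{1/b}$. The law of the data is $\mathbb P_{\theta_0,\sigma}$. For $m\subset\{1,\dots,p\}$, the matrix $\mathbf X_m$ consists of the columns of $\mathbf X$ indexed by $m$, and $\Pi_m$ is the orthogonal projector onto their span. We write $\widehat\theta_m$ for any least-squares estimator supported in $m$, so that $\mathbf X\widehat\theta_m=\Pi_m\mathbf Y$. The covariance $\Sigma$ may be singular.

In a ratio $\chi^2_d/\chi^2_\nu$ the two variables are independent, and $\chi_0^2=0$. We often use the bound $\binom pk\le(ep/k)^k=e^{n\lambda_k}$. Finally, $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. By the Cauchy–Schwarz inequality,
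$$\mathrm{TV}(P,Q)\le\tfrac12\big(\mathbb E_Q[(dP/dQ)^2]-1\big)^{1/2}.\tag{2.1}$$

## 3. Main results

Both lower bounds are expressed through
$$\rho_k^2=\Big(1+\frac p{4k^2}\Big)^{k/n}-1 .$$
The upper bounds concern the estimator $\widetilde\theta^V$ and the test $T_\alpha$ of [10], recalled in Section 6. Neither procedure depends on $k$, $\sigma$ or $\Sigma$.

### 3.1. Prediction

The minimax risk is
$$\mathcal R[k,\Sigma]=\inf_{\widehat\theta}\sup_{\theta_0\in\Theta[k,p]}\mathbb E_{\theta_0,\sigma}\,\ell(\widehat\theta).$$
The estimators in the infimum may depend on $\sigma$. By scaling, the value does not.

**Theorem 3.1.** *For all $n\ge1$ and $1\le k\le p$,*
$$\mathcal R[k,I_p]\ge\rho_k^2/25.\tag{3.1}$$
*Let $n\ge30$, and compute $\widetilde\theta^V$ with a penalty constant $K\ge90$. For all $\Sigma$, all $\sigma>0$, all $1\le k\le\lfloor(n-1)/4\rfloor\wedge p$ and all $\theta_0\in\Theta[k,p]$,*
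$$\mathbb E_{\theta_0,\sigma}\,\ell(\widetilde\theta^V)\le2\big(e^{K\lambda_k}-1\big).\tag{3.2}$$

### 3.2. Testing

Fix $\alpha,\delta>0$. A test $\Phi$ has level $\alpha$ if $\mathbb P_{0,\sigma}[\Phi\text{ rejects}]\le\alpha$ for every $\sigma>0$. Its separation distance $\rho[\Phi,k,\Sigma]$ is the infimum of the $\rho>0$ such that
$$\mathbb P_{\theta_0,\sigma}[\Phi\text{ accepts}]\le\delta\quad\text{for all }\sigma>0\text{ and }\theta_0\in\Theta[k,p]\text{ with }\|\sqrt\Sigma\theta_0\|\ge\rho\sigma .$$
The infimum of this distance over all tests of level $\alpha$ is denoted by $\rho^*[k,\Sigma]$.

**Theorem 3.2.** *Let $\alpha+\delta\le0.53$ and $p\ge n\ge10$. For all $1\le k\le p$,*
$$\rho^*[k,I_p]^2\ge\rho_k^2.\tag{3.3}$$
*The test $T_\alpha$ has level $\alpha$, and for all $\Sigma$ and all $1\le k\le n/2$,*
$$\rho[T_\alpha,k,\Sigma]^2\le2\Big(\exp\Big[30\lambda_k+\frac{10}n\log\frac1{\alpha\delta}\Big]-1\Big).\tag{3.4}$$

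**Remark 3.1. [The bounds in their original form]** Recall that $xe^{x/2}\le e^x-1\le xe^x$ for $x\ge0$. If $k\le p^{1/3}$, then $1+p/(4k^2)\ge\sqrt p/k\ge p^{1/6}$, so
$$\rho_k^2\ge\frac{k\log p}{6n}\exp\Big[\frac{k\log p}{12n}\Big].$$
For $p\ge3$ we also have $k\log(p)/n\ge\lambda_k/2$. Since $\lambda_k\ge1/n$, the right-hand sides of (3.2) and (3.4) are at most $2C\lambda_ke^{C\lambda_k}$, with $C=K$ and $C=30+10\log(1/(\alpha\delta))$ respectively. Lastly, the assumption $n\ge8\log(2/\delta)$ of [10] forces $n\ge10$. Theorems 3.1 and 3.2 therefore contain Theorem 4.3, Proposition 5.1 and Theorem 5.2 of [10].

## 4. Discussion

In all four bounds, the natural quantity is the logarithm of one plus a multiple of the risk or of the squared distance. For $k\le p^{1/3}\wedge n/5$, this logarithm is of order $\lambda_k$ in every regime. The elbow appears only when the logarithm is inverted, which explains why the proofs need no case distinction.

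The arguments also give a deviation bound and an oracle inequality for $\widetilde\theta^V$ (Remark 6.1), and a lower bound for testing with known variance (Remark 5.1). We have not optimized the constants. The results of [10] on fixed designs and on support estimation are not treated here.

## 5. Proofs of the minimax lower bounds

Fix $0<\rho\le\rho_k$. Set $t=\rho^2/(1+\rho^2)$ and $\sigma^2=1-t$, so that $t/\sigma^2=\rho^2$. Choose $k$ disjoint blocks of $q=\lfloor p/k\rfloor\ge p/(2k)$ coordinates each. Let $\mathcal C\subset\Theta[k,p]$ be the set of vectors that equal $\sqrt{t/k}$ at one coordinate of each block and vanish elsewhere. Every $\theta\in\mathcal C$ has $\|\theta\|^2=t$.

Take $\Sigma=I_p$. Let $P_+$ and $P_-$ be the averages of $\mathbb P_{\theta,\sigma}$ over $\theta\in\mathcal C$ and over $\theta\in-\mathcal C$.

**Lemma 5.1.** $\mathrm{TV}(P_\pm,\mathbb P_{0,1})\le0.41$.

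*Proof.* Let $\varphi_\Gamma$ be the density of $\mathcal N(0,\Gamma)$, and let $A,B$ be symmetric matrices of operator norm less than one. Then $M=(I+A)^{-1}+(I+B)^{-1}-I$ is positive definite, and $(I+A)M(I+B)=I-AB$. A Gaussian integral gives
$$\int\frac{\varphi_{I+A}\,\varphi_{I+B}}{\varphi_I}=\big[\det(I+A)\det M\det(I+B)\big]^{-1/2}=\det(I-AB)^{-1/2}.\tag{5.1}$$
Under $\mathbb P_{0,1}$, a row of $(\mathbf X,\mathbf Y)$ has covariance $I$. Under $\mathbb P_{\theta,\sigma}$ with $\|\theta\|^2=t$, it has covariance $I+A_\theta$, where
$$A_\theta=\begin{pmatrix}0&\theta\\ \theta^T&0\end{pmatrix},\qquad A_\theta A_{\theta'}=\begin{pmatrix}\theta\theta'^T&0\\0&\langle\theta,\theta'\rangle\end{pmatrix}.$$
The norm of $A_\theta$ is $\sqrt t<1$, and $\det(I-A_\theta A_{\theta'})=(1-\langle\theta,\theta'\rangle)^2$.

Draw $\theta,\theta'$ independently and uniformly from $\mathcal C$, or both from $-\mathcal C$. Then $\langle\theta,\theta'\rangle=tS/k$, where $S$ is binomial with parameters $k$ and $1/q$. By convexity, $1-tx\ge(1-t)^x=(1+\rho^2)^{-x}$ for $x\in[0,1]$. As the $n$ rows are independent, (5.1) yields
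$$\begin{aligned}\mathbb E_{0,1}\Big[\Big(\frac{dP_\pm}{d\mathbb P_{0,1}}\Big)^2\Big]&=\mathbb E\big[(1-tS/k)^{-n}\big]\le\mathbb E\big[(1+\rho^2)^{nS/k}\big]\\&=\Big(1+\frac{(1+\rho^2)^{n/k}-1}q\Big)^k\le\Big(1+\frac1{2k}\Big)^k\le\sqrt e .\end{aligned}$$
We conclude by (2.1), since $\frac12(\sqrt e-1)^{1/2}<0.41$. ∎

*Proof of (3.3).* Take $\rho=\rho_k$. Under $P_+$, a test of level $\alpha$ accepts with probability at least $1-\alpha-0.41>\delta$. The same then holds under $\mathbb P_{\theta,\sigma}$ for some $\theta\in\mathcal C$, and $\|\theta\|=\rho_k\sigma$. ∎

*Proof of (3.1).* Take $\rho=\rho_k$. The vectors of $\mathcal C$ have non-negative coordinates, so $\mathcal C$ and $-\mathcal C$ are at distance at least $\sqrt{2t}$. Given an estimator $\widehat\theta$, let $E$ be the event that it is closer to $\mathcal C$ than to $-\mathcal C$. Its loss is at least $t/(2\sigma^2)=\rho^2/2$ on $E$ when $\theta_0\in-\mathcal C$, and on $E^c$ when $\theta_0\in\mathcal C$. Its average risk over $\mathcal C\cup-\mathcal C$ is therefore at least
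$$\frac{\rho^2}4\big[P_-(E)+P_+(E^c)\big]\ge\frac{\rho^2}4(1-2\times0.41)\ge\frac{\rho^2}{25}.\qquad∎$$

**Remark 5.1. [Known variance]** Suppose also that $\rho^2\le1/(10\sqrt n)$. By (5.1) with $A=B=\mathrm{diag}(0,\dots,0,-t)$, the second moment of $d\mathbb P_{0,\sigma}/d\mathbb P_{0,1}$ is $(1-t^2)^{-n/2}\le0.99^{-1/2}$. Hence $\mathrm{TV}(P_+,\mathbb P_{0,\sigma})\le0.41+0.04$. The proof of (3.3) then shows that the squared separation distance is at least $\rho_k^2\wedge(10\sqrt n)^{-1}$ even when $\sigma$ is known; compare [10, Theorem 4.1].

## 6. Procedures and proofs of the minimax upper bounds

Both procedures are scale equivariant, so we take $\sigma=1$. Let $b=n/10\ge1$. We use two inequalities, proved in Section 7. First, for integers $d\ge0$ and $\nu\ge n/2$,
$$\mathbb E\big[(1+\chi^2_d/\chi^2_\nu)^b\big]\le2^d.\tag{6.1}$$
Second, for independent standard Gaussian vectors $\epsilon,\zeta$ of $\mathbb R^n$ and any $r\ge0$,
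$$\mathbb E\Big[\Big(\frac{\|\epsilon\|^2}{\|\epsilon+r\zeta\|^2}\Big)^b\Big]\le\Big(1+\frac{r^2}2\Big)^{-b}.\tag{6.2}$$

### 6.1. Testing procedure

**Definition 6.1. [Test $T_\alpha$]** For $1\le|m|\le n/2$, let $d_m$ be the rank of $\mathbf X_m$, and set
$$U_m=\frac{\|\mathbf Y\|^2}{\|\mathbf Y-\Pi_m\mathbf Y\|^2},\qquad\alpha_m=\frac{\alpha}{\lfloor n/2\rfloor\binom p{|m|}} .$$
The test rejects if, for some $m$ with $d_m\ge1$, the statistic $U_m$ exceeds the upper $\alpha_m$-quantile $u_m$ of $1+\chi^2_{d_m}/\chi^2_{n-d_m}$.

The Fisher statistic of $m$ is $(U_m-1)(n-d_m)/d_m$. This is therefore the multiple Fisher test of [10], which builds on Baraud, Huet and Laurent [1]. It has level $\alpha$ by the union bound, conditionally on $\mathbf X$.

*Proof of (3.4).* Let $r=\|\sqrt\Sigma\theta_0\|>0$, so that $\mathbf Y=\epsilon+r\zeta$ with $\zeta$ as in (6.2). Choose $m$ of size $k$ containing the support of $\theta_0$. The rank $d_m\in\{1,\dots,k\}$ is almost surely constant, and so is $u_m$. By Markov's inequality and (6.1),
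$$u_m^b\le\frac{2^k}{\alpha_m}\le\frac{2^kn\binom pk}\alpha\le\frac{e^{3n\lambda_k}}\alpha .$$
Here each of $2^k$, $n$ and $\binom pk$ was bounded by $(ep/k)^k$. For $n$, note that $(ep/k)^k$ increases with $k\in[1,p]$ and that $n\le p$.

Since $\mathbf Y-\Pi_m\mathbf Y=\epsilon-\Pi_m\epsilon$, we have $U_m\ge\|\mathbf Y\|^2/\|\epsilon\|^2$. By Markov's inequality and (6.2),
$$\mathbb P[T_\alpha\text{ accepts}]\le\mathbb P\Big[u_m\frac{\|\epsilon\|^2}{\|\mathbf Y\|^2}\ge1\Big]\le\frac{e^{3n\lambda_k}}\alpha\Big(1+\frac{r^2}2\Big)^{-n/10}.$$
This is at most $\delta$ as soon as $r^2$ reaches the right-hand side of (3.4). ∎

### 6.2. Estimation procedure

**Definition 6.2. [Estimator $\widetilde\theta^V$]** Let $\mathcal M$ be the collection of sets $m$ with $1\le|m|\le\lfloor(n-1)/4\rfloor$. Set $\widetilde\theta^V=\widehat\theta_{\widehat m}$, where
$$\widehat m\in\arg\min_{m\in\mathcal M}\Big\{\log\|\mathbf Y-\Pi_m\mathbf Y\|^2+K\lambda_{|m|}\Big\}.$$

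**Lemma 6.1.** *For any $\theta_0\in\mathbb R^p$ and any $m$ with $|m|\le n/2$, the variable*
$$G_m=\Big(1+\frac{\ell(\widehat\theta_m)}2\Big)\frac{\|\epsilon\|^2}{\|\mathbf Y-\Pi_m\mathbf Y\|^2}$$
*satisfies $\mathbb E[G_m^{n/30}]\le2^{|m|}$.*

*Proof.* Let $\theta_m$ minimize $\ell$ among the vectors supported in $m$, and set $r^2=\ell(\theta_m)$. The Gaussian vector $\mathbf X(\theta_0-\theta_m)$ is uncorrelated with $\mathbf X_m$, hence independent of it. Thus
$$W:=\mathbf Y-\mathbf X\theta_m=\epsilon+r\zeta,$$
where $\zeta$ is standard Gaussian and $\epsilon,\zeta,\mathbf X_m$ are independent.

Let $d\le|m|$ be the rank of the covariance $\Sigma_{mm}$ of a row of $\mathbf X_m$. Write $\mathbf X_m=ZD$, where $Z$ is a standard Gaussian $n\times d$ matrix and $D$ is a deterministic matrix of rank $d$ with $D^TD=\Sigma_{mm}$. Identifying vectors supported in $m$ with elements of $\mathbb R^{|m|}$, the normal equations give
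$$D(\widehat\theta_m-\theta_m)=(Z^TZ)^{-1}Z^TW .$$
By Pythagoras' theorem,
$$\ell(\widehat\theta_m)=r^2+(1+r^2)F,\qquad\text{where}\quad F=\frac{\|(Z^TZ)^{-1}Z^TW\|^2}{1+r^2}.$$

We claim that $F\sim\chi^2_d/\chi^2_{n-d+1}$. This is trivial if $d=0$. Otherwise, conditioning on $Z$ shows that $F$ has the law of $h^T(Z^TZ)^{-1}h$, with $h\sim\mathcal N(0,I_d)$ independent of $Z$. By rotation invariance of $Z$, this is the law of $\|h\|^2[(Z^TZ)^{-1}]_{11}$. The reciprocal of $[(Z^TZ)^{-1}]_{11}$ is the squared distance from the first column of $Z$ to the span of the others. It is therefore a $\chi^2_{n-d+1}$ variable, and the claim follows.

Now $1+\ell(\widehat\theta_m)/2\le(1+F)(1+r^2/2)$ and $\mathbf Y-\Pi_m\mathbf Y=W-\Pi_mW$. Hence
$$G_m\le(1+F)\;\cdot\;\frac{\|W\|^2}{\|W-\Pi_mW\|^2}\;\cdot\;\frac{(1+r^2/2)\|\epsilon\|^2}{\|W\|^2}.$$
The second factor has the law of $1+\chi^2_d/\chi^2_{n-d}$, because $W$ is isotropic and independent of $\mathbf X_m$. By (6.1) and (6.2), the three factors have $b$-th moments at most $2^d$, $2^d$ and $1$. Hölder's inequality gives $\mathbb E[G_m^{b/3}]\le4^{d/3}\le2^{|m|}$. ∎

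*Proof of (3.2).* Let $H=\max_{m\in\mathcal M}G_me^{-K\lambda_{|m|}}$. By Lemma 6.1 and since $K\ge90$,
$$\mathbb E[H^{n/30}]\le\sum_{j=1}^p\binom pj2^j\Big(\frac{ep}j\Big)^{-3j}\le\sum_{j\ge1}\Big(\frac2{e^2}\Big)^j\le1.\tag{6.3}$$
As $n\ge30$, Jensen's inequality gives $\mathbb E H\le1$.

Let $\theta\in\Theta[k,p]$, and compare $\widehat m$ with a set of size $k$ containing the support of $\theta$. The definitions of $H$ and $\widehat m$ give
$$1+\frac{\ell(\widetilde\theta^V)}2\le H\,e^{K\lambda_{|\widehat m|}}\frac{\|\mathbf Y-\Pi_{\widehat m}\mathbf Y\|^2}{\|\epsilon\|^2}\le H\,e^{K\lambda_k}\frac{\|\mathbf Y-\mathbf X\theta\|^2}{\|\epsilon\|^2}.\tag{6.4}$$
For $\theta=\theta_0$ the last ratio equals one. Taking expectations proves (3.2). ∎

**Remark 6.1. [Deviations and non-sparse parameters]** By (6.3) and (6.4), for any $x>0$,
$$\ell(\widetilde\theta^V)\le2\big(e^{K\lambda_k+30x/n}-1\big)$$
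with probability at least $1-e^{-x}$. Moreover, (6.3) and (6.4) do not use the sparsity of $\theta_0$. If $n\ge40$, Hölder's inequality with exponents $n/30$ and $n/10$, combined with (7.2) below, shows that for every $\theta_0\in\mathbb R^p$,
$$1+\tfrac12\mathbb E\,\ell(\widetilde\theta^V)\le e^{K\lambda_k}\min_{\theta\in\Theta[k,p]}\big(1+\tfrac32\ell(\theta)\big).$$

## 7. Moment inequalities

Recall that $b=n/10\ge1$.

*Proof of (6.1).* We may assume $d\ge1$. Replacing $\chi^2_d$ by $\chi^2_{2d}$ increases the moment. The reciprocal of $1+\chi^2_{2d}/\chi^2_\nu$ has the $\mathrm{Beta}(\nu/2,d)$ law, so
$$\mathbb E\big[(1+\chi^2_{2d}/\chi^2_\nu)^b\big]=\frac{\mathrm B(\nu/2-b,d)}{\mathrm B(\nu/2,d)}=\prod_{i=0}^{d-1}\frac{\nu/2+i}{\nu/2+i-b}.$$
Each factor is at most $2$, because $b\le\nu/4$. ∎

*Proof of (6.2).* We first bound the moment of the reciprocal ratio, and then use a symmetry.

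Fix $x\in\mathbb R^n\setminus\{0\}$, and set
$$N=\|x+r\zeta\|^2,\qquad u=\|x\|^2+(n+2b)r^2,\qquad s=b/u .$$
Then $1-2sr^2=(\|x\|^2+nr^2)/u>0$. The Laplace transform of the non-central $\chi^2$ law and the inequality $-\log(1-y)\le y/(1-y)$ give
$$\mathbb E[e^{sN}]=(1-2sr^2)^{-n/2}\exp\Big[\frac{s\|x\|^2}{1-2sr^2}\Big]\le\exp\Big[\frac{s(\|x\|^2+nr^2)}{1-2sr^2}\Big]=e^b .$$
Since $y\le e^{y-1}$, we have $(N/u)^b\le e^{sN-b}$. Therefore
$$\mathbb E\|x+r\zeta\|^{2b}\le\big(\|x\|^2+(n+2b)r^2\big)^b.\tag{7.1}$$
Next, by Jensen's inequality,
$$\mathbb E\|\epsilon\|^{-2b}=\frac{\Gamma(n/2-b)}{2^b\,\Gamma(n/2)}=\frac1{\mathbb E[(\chi^2_{n-2b})^b]}\le(n-2b)^{-b}.$$
Apply (7.1) conditionally on $\epsilon$, and then Minkowski's inequality:
$$\Big\|\frac{\|\epsilon+r\zeta\|^2}{\|\epsilon\|^2}\Big\|_{L^b}\le\Big\|1+\frac{(n+2b)r^2}{\|\epsilon\|^2}\Big\|_{L^b}\le1+\frac{n+2b}{n-2b}\,r^2=1+\frac32r^2.\tag{7.2}$$

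Finally, $\epsilon$ and $\epsilon'=(\epsilon+r\zeta)/\sqrt{1+r^2}$ are jointly Gaussian standard vectors whose cross-covariance is a multiple of $I_n$. The pair is thus exchangeable, and $\|\epsilon\|/\|\epsilon'\|$ has the same law as its reciprocal. Consequently,
$$\Big\|\frac{\|\epsilon\|^2}{\|\epsilon+r\zeta\|^2}\Big\|_{L^b}=\frac1{(1+r^2)^2}\Big\|\frac{\|\epsilon+r\zeta\|^2}{\|\epsilon\|^2}\Big\|_{L^b}\le\frac{1+3r^2/2}{(1+r^2)^2}\le\frac1{1+r^2/2}.\qquad∎$$
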